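# THE LIMITING CONVERGENCE CURVES OF GMRES FOR COERCIVE MATRICES OF LARGE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of Elman type for GMRES use the norm of a matrix and the smallest eigenvalue of its hermitian part. We fix positive lower bounds $h_1\le h_2\le\cdots$ for all eigenvalues of the hermitian part, allow matrices of any order, and let the bound $M$ for the norm tend to infinity. In this limit we give a necessary and sufficient condition for a function to be a convergence curve of GMRES on the scale of $M$ iterations. The worst-case iteration count, divided by $M$, converges to the value of a variational problem. If $h_j\sim cj$, as for the Laplacian in the plane, there is a sharp threshold: the worst-case count is $(3\sqrt3\,\pi^2/(8c)+o(1))\,M/\log M$ for every fixed tolerance in $(0,1)$.

**Key words.** GMRES, Elman estimate, hermitian part, superlinear convergence, Faber polynomials

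**AMS subject classifications.** 65F10, 65N22, 47A12

## 1. Introduction.

For a nonsingular system $Ax=b$, the $k$th residual $r_k$ of GMRES [19] is the shortest vector $p(A)r_0$, where $p$ has degree at most $k$ and $p(0)=1$. We assume exact arithmetic and use Euclidean and spectral norms. We write $W(A)$ for the field of values, and $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $\operatorname{Re}A=(A+A^*)/2$. If $\lambda_1>0$ and $\cos\beta=\lambda_1/\|A\|$, Elman's estimate [6] bounds the relative residual by $\sin^k\beta$. Beckermann, Goreinov, and Tyrtyshnikov [2] found the best possible asymptotic factor. With the constant from [1], their result reads

$$
\frac{\|r_k\|}{\|r_0\|}\le(2+\gamma_\beta)\,\gamma_\beta^k,\qquad \gamma_\beta=2\sin\Big(\frac{\beta}{4-2\beta/\pi}\Big).\tag{1.1}
$$

Let $k(\varepsilon)$ be the first index with $\|r_k\|\le\varepsilon\|r_0\|$, and put

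$$\omega:=3\sqrt3/4 .$$

As $\beta\to\pi/2$ we have $\log(1/\gamma_\beta)\sim\cos\beta/\omega$, so (1.1) bounds $k(\varepsilon)$ by about $\omega\|A\|\lambda_1^{-1}\log(3/\varepsilon)$.

The limit $\beta\to\pi/2$ arises under mesh refinement, where one usually knows much more than $\lambda_1$. Consider a form on $H_0^1(\Omega)$, with $\Omega$ bounded, whose real part dominates $\int_\Omega|\nabla v|^2$. For any of its Galerkin matrices in an $L^2$-orthonormal basis, $\lambda_j$ is at least the $j$th Dirichlet eigenvalue of $\Omega$. We therefore fix a sequence $0<h_1\le h_2\le\cdots$ and define

$$
\mathcal A(M):=\{A\in\mathbb C^{n\times n}:\ n\ge1,\ \|A\|\le M,\ \lambda_j(\operatorname{Re}A)\ge h_j\text{ for }1\le j\le n\}.
$$

Let $k^*(M,\varepsilon)$ be the maximum of $k(\varepsilon)$ over $A\in\mathcal A(M)$ and $r_0\ne0$. We call $\kappa$ a *limit curve* if there are $M_\nu\to\infty$, matrices $A_\nu\in\mathcal A(M_\nu)$, and initial residuals whose iteration counts satisfy

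$$
\lim_{\nu\to\infty}\frac{k_\nu(\varepsilon)}{\omega M_\nu}=\kappa(\varepsilon),\qquad 0<\varepsilon<1.\tag{1.2}
$$

Our aim is to find all limit curves.

The answer involves the indicator functions $\chi_u$ of the intervals $[0,u]$. A *flag* is a sequence of subspaces $V_0\subset V_1\subset\cdots$ of $L^2(0,1)$ with $\dim V_i\le i$. Given a flag, put $h_0=0$ and

$$
q_m(u):=\sum_{i=0}^m(h_{i+1}-h_i)\operatorname{dist}(\chi_u,V_i)^2,\qquad q(u):=\lim_{m\to\infty}q_m(u)\in[h_1u,\infty].\tag{1.3}
$$

If $V_i$ is spanned by the first $i$ elements of an orthonormal basis $(\phi_j)$, then $q(u)=\sum_jh_j|\int_0^u\phi_j|^2$.

## 2. Main result.

**THEOREM 2.1.** *Fix $0<h_1\le h_2\le\cdots$.*

(a) *A function $\kappa$ is a limit curve if and only if there are a flag and a measurable function $f$ such that*

$$
\kappa(\varepsilon)=\int_{\varepsilon^2}^1f(u)\,du,\qquad 0\le f\le\frac1{2q}.\tag{2.1}
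$$

*Every sequence of systems with $A_\nu\in\mathcal A(M_\nu)$ and $M_\nu\to\infty$ has a subsequence along which the limit* (1.2) *exists.*

(b) *For every $\varepsilon\in(0,1)$,*

$$
\lim_{M\to\infty}\frac{k^*(M,\varepsilon)}{M}=\omega\,\tau(\varepsilon),\qquad\text{where }\ \tau(\varepsilon):=\sup_{\text{flags}}\int_{\varepsilon^2}^1\frac{du}{2q(u)}.
$$

*Moreover, $\tau(\varepsilon)>0$ if and only if $\sum_jh_j/j^2<\infty$.*

If $u(t)$ denotes the limiting squared relative residual after $\omega Mt$ steps, (2.1) can be read as the differential inequality $-u'\ge2q(u)$, with downward jumps allowed. The theorem says that this is the only restriction on the curve, however nonnormal the matrices are.

For a constant sequence we have $q(u)=h_1u$ and $\tau(\varepsilon)=\log(1/\varepsilon)/h_1$, which is the rate in (1.1). Further eigenvalues help because the $\chi_u$ cannot all be close to a space of small dimension. We have no closed formula for $\tau$ in general. Section 3 evaluates the worst case explicitly when $h_j\sim cj$.

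Theorem 2.1 is a counterpart of the theorem of Greenbaum, Pták, and Strakoš [8], by which any nonincreasing convergence curve is compatible with any nonzero eigenvalues of $A$ itself. Other earlier work gives upper bounds. Crouzeix's conjecture, recalled in [2], has been proved by Jin [10] and by Lorist and Schwenninger [13]. Field of values estimates have been combined with other inner products and with deflation in [7, 20]. Moret [14] and Blechta [5] bound the residual through the singular values of a compact perturbation. For hermitian matrices, Beckermann and Kuijlaars [3] describe superlinear convergence in terms of the eigenvalue distribution. We know of no earlier characterization of the curves permitted by the hermitian part.

The proof uses some standard facts on Faber polynomials. Let $K$ be the half-disk $\{|z|\le1,\ \operatorname{Re}z\ge0\}$. Let $\psi$ map $\{|w|>1\}$ conformally onto the exterior of $K$, with $\psi(\infty)=\infty$ and $\psi(1)=0$. A branch of $((i-z)/(i+z))^{2/3}$ maps this exterior onto a half-plane, sending $0$ to $1$ and $\infty$ to a primitive cube root of unity. Hence

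$$
-\frac1{\psi'(1)}=\frac43\cdot\frac{2\sin(2\pi/3)}{|1-e^{2\pi i/3}|^2}=\frac1\omega .
$$

Since $K$ is convex, each level curve $\psi(\{|w|=\rho\})$, $\rho>1$, has positive curvature [18]. By symmetry, its leftmost point is $\psi(\rho)<0$. The Faber polynomials $F_j$ of $K$ satisfy

$$
|F_j(\psi(w))-w^j|\le1\quad(|w|\ge1),\qquad\quad\|F_j(A)\|\le2\quad(W(A)\subset K);\tag{2.2}
$$

see [11, Theorem 2] and [1, Theorem 1].

By (1.3) we may write $q_m(u)=(\mathcal H_m\chi_u,\chi_u)$, where $\mathcal H_m=\sum_{i=0}^m(h_{i+1}-h_i)(I-\Pi_i)$ and $\Pi_i$ is the orthogonal projection onto $V_i$. As $h_1I\le\mathcal H_m\le h_{m+1}I$,

$$
h_1u\le q_m(u)\le h_{m+1}u,\qquad \big|\sqrt{q_m(u)}-\sqrt{q_m(u')}\big|\le\sqrt{h_{m+1}|u-u'|}.\tag{2.3}
$$

Flags enter through the optimality of GMRES, which gives

$$
(p(A)r_k,r_{k+d})=\|r_{k+d}\|^2\qquad\text{if }\deg p\le d,\ p(0)=1.\tag{2.4}
$$

In particular, $(r_k,r_l)=\min(\|r_k\|^2,\|r_l\|^2)$. Thus, for $\|r_0\|=1$, the assignment $Jr_k=\chi_{\|r_k\|^2}$ defines an isometry on the span of the residuals. We extend $J$ by zero on the orthogonal complement. Let $e_j$ be orthonormal eigenvectors of $\operatorname{Re}A$ belonging to the $\lambda_j$. The *flag of the system* is $V_i=\operatorname{span}\{Je_j:j\le i\}$.

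**LEMMA 2.2.** *For every $\eta>0$ there are $d\in\mathbb N$ and $x_0>0$, depending only on $\eta$, with the following property. Let $A\in\mathcal A(M)$, $\|r_0\|=1$, and $h_{m+1}\le x_0M$. Then, for the flag of the system and every interval $S\subset(0,1]$,*

$$
\#\{k:\|r_k\|^2\in S\}\le d+(1+\eta)\,\omega M\int_S\frac{du}{2q_m(u)}.
$$

*Proof.* Dividing $A$ and all $h_j$ by $M$, we may assume $M=1$, so that $W(A)\subset K$. Put $x=h_{m+1}$ and $H=\sum_j\min(h_j,x)e_je_j^*$. Then $0\le H\le xI$ and $H\le\operatorname{Re}A$. Since $J$ does not increase distances,

$$
q_m(\|r_k\|^2)\le(Hr_k,r_k).\tag{2.5}
$$

We first approximate the exponential by its Faber series, as in [4, 9]. Fix $\delta\in(0,1)$ with $(1+\delta)^2<1+\eta$, and $\rho>1$ with $|\psi(\rho)|<(1+\delta)\omega\log\rho$. For $d\ge2$ put $s=d/((1+\delta)\omega)$. For $0\le t\le s$ write

$$
e^{-tz}=1-tz+z^2g_t(z),\qquad g_t(z)=\int_0^t(t-t')e^{-t'z}\,dt' .
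$$

By Cauchy's estimate, the $j$th Faber coefficient of $g_t$ has modulus at most $\frac12s^2e^{s|\psi(\rho)|}\rho^{-j}$. Truncate the series of $g_t$ at degree $d-2$. By (2.2) we obtain polynomials $p_t$ of degree at most $d$, with $p_t(0)=1$ and

$$
e^{-tA}=p_t(A)+AE_tA,\qquad\|E_t\|\le\frac{s^2e^{s|\psi(\rho)|}\rho^{2-d}}{\rho-1}.
$$

The last bound tends to $0$ as $d\to\infty$. Fix $d$ so that it is at most $\delta/272$.

Now let $v=r_k\neq0$, $v'=r_{k+d}$, and

$$\Delta=\|v\|^2-\|v'\|^2=\|v-v'\|^2,\qquad Q=\operatorname{Re}(Av,v).$$

From $A^*=2\operatorname{Re}A-A$ and $\|(\operatorname{Re}A)v\|^2\le Q$ we get $\operatorname{Re}(A^2v,v)\le2Q-\frac12\|Av\|^2$. Therefore

$$
\|v'\|^2\le\big\|v-\tfrac3{32}Av+\tfrac1{32}A^2v\big\|^2\le\|v\|^2-\tfrac1{16}Q-\tfrac1{64}\|Av\|^2 .
$$

It follows that $\Delta>0$, $\|Av\|\le8\sqrt\Delta$, $\|A^*v\|\le16\sqrt\Delta$, and $\|A^*v'\|\le17\sqrt\Delta$. For $v(t)=e^{-tA}v$, relation (2.4) now gives

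$$
\big|(v(t),v')-\|v'\|^2\big|=|(E_tAv,A^*v')|\le\delta\Delta/2 .
$$

Combining this with $\frac d{dt}\|v(t)\|^2\le-2(Hv(t),v(t))$, we find

$$
\|v(t)-v'\|^2+2\int_0^t\|H^{1/2}v(t')\|^2dt'\le(1+\delta)\Delta,\qquad0\le t\le s.
$$

Hence there is a $t$ with $\|H^{1/2}v(t)\|^2\le(1+\delta)\Delta/(2s)$ and $\|v(t)-v'\|\le2\sqrt\Delta$. By (2.3) and (2.5), every $u\in[\|v'\|^2,\|v\|^2]$ satisfies

$$
\sqrt{q_m(u)}\le\|H^{1/2}v'\|+\sqrt{x\Delta}\le\Big(\sqrt{\frac{1+\delta}{2s}}+3\sqrt x\Big)\sqrt\Delta .
$$

For small $x_0$ this implies $2d\,q_m(u)\le(1+\eta)\omega\Delta$, and so

$$
d\le(1+\eta)\,\omega\int_{\|r_{k+d}\|^2}^{\|r_k\|^2}\frac{du}{2q_m(u)}.
$$

Summing over consecutive blocks of $d$ steps proves the lemma. ∎

For the converse we first prescribe the convergence curve for a matrix $I-T$, with $T$ a contraction. We then solve $P(A)=I\otimes T$ for a polynomial $P$ whose lemniscate nearly fills $K$. The next lemma supplies $P$. It is in the spirit of the lemniscate theorem of Nagy and Totik [15].

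**LEMMA 2.3.** *For every $\delta>0$ there are $R>0$ and a polynomial $P$, of some degree $d$, such that*

$$
P(0)=1,\qquad0<a:=-P'(0)\le(1+\delta)\,d/\omega,
$$

*and such that the lemniscate $\{|P|=1\}$ lies in $K\cap\{|z-R|\le R\}$ and contains no zero of $P'$.*

*Proof.* Fix $\rho>1$. By (2.2), for large $d$ we can write $F_d(\psi(w))=g_d(w)^d$ in a fixed annulus around $|w|=\rho$, where $g_d(w)\to w$ uniformly. Again by (2.2), the lemniscate $\mathcal L_d=\{|F_d|=\rho^d\}$ is the image of $\{|w|=\rho\}$ under $\psi\circ g_d^{-1}$.

Thus $\mathcal L_d$ converges in $C^2$ to the level curve. For large $d$ it has positive curvature and contains no zero of $F_d'$. By symmetry, its leftmost point is $z_d=\psi(g_d^{-1}(\rho))$, where

$$F_d(z_d)=\rho^d,\qquad \frac{F_d'(z_d)}{d\rho^d}\to\frac1{\rho\psi'(\rho)}.$$

Because of its positive curvature, $\mathcal L_d-z_d$ lies in a disk $\{|z-R|\le R\}$. If $\rho$ is close to $1$ and $d$ is large, it also lies in $(1+\delta/2)K$, since this set is a neighborhood of $K$ relative to the closed right half-plane. Take $P(z)=\rho^{-d}F_d(z_d+(1+\delta/2)z)$. ∎

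The contraction is obtained by a finite-dimensional variant of Lance's interpolation theorem for nest algebras [12].

**LEMMA 2.4.** *Let $1=u_0>\dots>u_n>0$, $w_j=\chi_{u_j}$, and $X_j=\operatorname{span}\{w_0,\dots,w_j\}$. Let $B$ be positive definite on $X_n$, with $\|B\|<1$ and*

$$
(Bw_j,w_j)\le(1-\|B\|)(u_j-u_{j+1}),\qquad0\le j<n.\tag{2.6}
$$

*Then there is an operator $T$ on $X_n$ with $T^*T\le I-B$ such that, for $0\le j\le n$,*

$$
X_j=\{p(T)w_0:\deg p\le j\},\qquad(p(T)w_0,w_j)=p(1)u_j\quad\text{if }\deg p\le j.\tag{2.7}
$$

*For $j<n$, both $\|(T-I)w_j\|$ and $\|(T^*-I)w_j\|$ are at most $2\sqrt{u_j-u_{j+1}}$.*

*Proof.* Let $\ell(v)$ be the value of the step function $v\in X_n$ on $(0,u_n)$. On $X_j$ we have $\ell(v)=(v,w_j)/u_j$, so the squared norm of $\ell$ on $X_j$ is $1/u_j$.

Orthonormalize $w_0,\dots,w_n$ in the inner product $((I-B)\,\cdot\,,\cdot)$, obtaining $b_0,\dots,b_n$. Let $B_j$ be the compression of $B$ to $X_j$. Since $(I-B_j)^{-1}\le I+B_j/(1-\|B\|)$, assumption (2.6) gives, for $j<n$,

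$$
c_j:=\sum_{i\le j}|\ell(b_i)|^2=\frac{((I-B_j)^{-1}w_j,w_j)}{u_j^2}\le\frac1{u_j}+\frac{u_j-u_{j+1}}{u_j^2}<\frac1{u_{j+1}} .
$$

Put $c_{-1}=0$. For $j=0,\dots,n-1$ we choose vectors $Tb_j\in X_{j+1}\setminus X_j$ that are orthonormal in the original inner product and satisfy $\ell(Tb_j)=\ell(b_j)$.

To see that this is possible, let $Y$ be the two-dimensional orthogonal complement of $Tb_0,\dots,Tb_{j-1}$ in $X_{j+1}$. The squared norm of $\ell$ on $Y$ is $1/u_{j+1}-c_{j-1}>|\ell(b_j)|^2$. So at least two unit vectors of $Y$ give the required value of $\ell$. At most one of them belongs to the line $Y\cap X_j$, because $\ell$ has squared norm $1/u_j-c_{j-1}>0$ on that line.

Finally, put $Tb_n=0$. Then $T^*T\le I-B$, the Krylov spaces of $T$ and $w_0$ are the $X_j$, and $\ell(T^iw_0)=1$ for $i\le n$. This proves (2.7). In particular, $(Tw_j,w_{j+1})=u_{j+1}$. Thus $\|Tw_j-w_{j+1}\|^2$ and $\|T^*w_{j+1}-w_j\|^2$ are at most $u_j-u_{j+1}=\|w_j-w_{j+1}\|^2$, which gives the last assertion. ∎

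We can now realize every admissible density.

**LEMMA 2.5.** *For every $\eta\in(0,1)$ there are $C,x_0>0$, depending only on $\eta$, with the following property. Let $h_{m+1}\le x_0M$, and let $f$ be measurable with $0\le f\le1/(2q_m)$ for some flag. Put $\Phi(u)=\int_u^1f$ for $u\le1$ and $\Phi(u)=0$ for $u>1$. Then there are $A\in\mathcal A(M)$ and $r_0\ne0$ such that, for all $\varepsilon\in(0,1)$,*

$$
\min\big\{m,\ (1-\eta)\,\omega M\,\Phi((1+\eta)\varepsilon^2)\big\}\le k(\varepsilon)\le\omega M\,\Phi((1-\eta)\varepsilon^2)+C\big(1+\log(1/\varepsilon)\big).
$$

*Proof.* Again assume $M=1$ and put $x=h_{m+1}$. Choose $\delta>0$ with $(1+\delta)^3(1-\eta)\le1$, and take $P,d,a,R$ from Lemma 2.3. Constants implied by $O(\cdot)$ will depend only on $\eta$.

*Step 1: an analytic inverse of $P$.* Identify the polynomials of degree less than $d$ with their coefficient vectors in $\mathbb C^d$. Let $Z(\zeta)$ be the matrix of multiplication by $z$ modulo $P-\zeta$. It is affine in $\zeta$, and $P(Z(\zeta))=\zeta I$. For $|\zeta|=1$ define $N(\zeta)$ by

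$$
(N(\zeta)g,g)=\sum_{P(z)=\zeta}|g(z)|^2 .
$$

The roots are simple, so $N$ is positive definite and real analytic on the unit circle. By the spectral factorization theorem [21], $N=\Theta^*\Theta$, where $\Theta$ and $\Theta^{-1}$ are bounded and analytic in the unit disk. The identity $\Theta(\zeta)=\Theta(1/\bar\zeta)^{-*}N(\zeta)$ continues both across the circle.

Put $\Lambda=\Theta Z\Theta^{-1}$. Then $P(\Lambda(\zeta))=\zeta I$. For $|\zeta|=1$, evaluation at the roots of $P-\zeta$ shows that $\Lambda(\zeta)$ is unitarily similar to the diagonal matrix of these roots.

Let $g(z)=(1-P(z))/(az)$ and $e=\Theta(1)g$. The polynomial $g$ equals $1$ at $0$ and vanishes at the other roots of $P-1$. Therefore $e$ is a unit vector spanning the kernel of the normal matrix $\Lambda(1)$. For the same reason $\Theta(1)^{-*}\mathbf 1=e$, where $\mathbf 1$ is the constant polynomial $1$. Differentiating $P(\Lambda(\zeta))=\zeta I$ at $\zeta=1$ gives

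$$
(\Lambda'(1)e,e)=-1/a.\tag{2.8}
$$

*Step 2: the matrix.* Put $\theta=(1+\delta)^3d/\omega$, so that $\theta\ge(1+\delta)^2a$. A small number $\xi>0$, depending only on $\eta$, will be fixed in Step 4. We require $2\theta x_0\le\xi$. By (2.3), the function $\tilde f(u)=\max\{f(u),\theta/(\xi u)\}$ is then at most $1/(2q_m(u))$.

Let $n=m+2$ and define $u_0,\dots,u_n$ by $\int_{u_j}^1\tilde f=j\theta$. The step $\Delta_j=u_j-u_{j+1}$ is at most $\xi u_j$. Also, $2\theta q_m(u)\le\Delta_j$ for some $u\in[u_{j+1},u_j]$, so (2.3) yields

$$
2\theta\,q_m(u_j)\le(1+\sqrt{2\theta x})^2\Delta_j .
$$

Let $H$ be the compression of $\mathcal H_m$ to $X_n$. For small $x_0$, the last inequality shows that $B=2(1+\delta)aH$ satisfies (2.6). Let $T$ be given by Lemma 2.4, and note that $\|T\|<1$.

For a matrix function $G(\zeta)=\sum G_i\zeta^i$ analytic near the closed unit disk, put $G(T)=\sum G_i\otimes T^i$. This calculus is multiplicative, and $\|G(T)\|\le\max_{|\zeta|=1}\|G(\zeta)\|$ by the matrix form of von Neumann's inequality [17]. Applied to $(G(\zeta)-G(1))/(\zeta-1)$, it gives

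$$
\|(G(T)-G(1)\otimes I)v\|\le C_G\|(I\otimes(T-I))v\|,\tag{2.9}
$$

and the same inequality holds for the adjoint operators. We set $A=\Lambda(T)$. Then

$$\|A\|\le1,\qquad\|A-RI\|\le R,\qquad P(A)=I\otimes T.$$

*Step 3: the hermitian part.* Write $v=e\otimes v_0+v_1$ with $v_1\in e^\perp\otimes X_n$, and put $Q=\operatorname{Re}(Av,v)$. The bound $\|A-RI\|\le R$ means that $\|Av\|^2\le2RQ$. Hence $(I\otimes(T-I))v=(P(A)-I)v$ has norm $O(\sqrt Q)$. By (2.9), so has $(\Lambda(1)\otimes I)v$, and therefore $\|v_1\|=O(\sqrt Q)$.

Since $\operatorname{Re}\Lambda\ge0$ on the unit circle, the Herglotz formula gives, for $|\zeta|,|\zeta'|<1$,

$$
\frac{\Lambda(\zeta)+\Lambda(\zeta')^*}{1-\zeta\overline{\zeta'}}=\Gamma(\zeta')^*\Gamma(\zeta),\qquad
(\Gamma(\zeta)y)(t)=\frac{(2\operatorname{Re}\Lambda(e^{it}))^{1/2}y}{1-\zeta e^{-it}} .
$$

Here $\Gamma(\zeta)$ maps $\mathbb C^d$ into $L^2(dt/2\pi;\mathbb C^d)$. Multiply by $1-\zeta\overline{\zeta'}$, expand in power series, and replace $\overline{\zeta'}^{\,i}\zeta^j$ by $T^{*i}T^j$. The series converge because $\|T\|<1$, and we obtain

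$$
A+A^*=\Gamma(T)^*\big(I\otimes(I-T^*T)\big)\Gamma(T).\tag{2.10}
$$

For $s<1$ close to $1$, consider the component of $\Gamma(\zeta)$ in the direction of $\Gamma(s)e$:

$$
\varphi(\zeta)=\frac{e^*(\Lambda(\zeta)+\Lambda(s)^*)}{(1-s\zeta)\,\|\Gamma(s)e\|}.
$$

This row function is analytic near the closed disk. By (2.8), as $s\to1$ we have $\|\Gamma(s)e\|^2\to1/a$ and $\varphi(1)e\to a^{-1/2}$. Fix $s$ so that $c_0:=\sqrt{(1+\delta)a}\,|\varphi(1)e|>1$.

Keeping only this component in (2.10), and using $I-T^*T\ge B$, we get

$$Q\ge(1+\delta)a\,\|H^{1/2}\varphi(T)v\|^2 .$$

By (2.9) and the bounds above, $\varphi(T)v=(\varphi(1)e)v_0+O(\sqrt Q)$. Since $H\le xI$, it follows that $c_0\|H^{1/2}v_0\|\le(1+O(\sqrt x))\sqrt Q$. For small $x_0$ we conclude that

$$
(Hv_0,v_0)+x\|v_1\|^2\le Q .
$$

If $j\le m+1$ and $v_0\perp V_{j-1}$, the left side is at least $h_j\|v\|^2$. By the min–max principle, $\lambda_j(\operatorname{Re}A)\ge h_j$ for $j\le m+1$.

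*Step 4: the residuals.* For $j<n$ put

$$z_j=\Theta(T)(g\otimes w_j),\qquad y_j=\Theta(T)^{-*}(\mathbf 1\otimes w_j).$$

By (2.9) and Lemma 2.4, both vectors equal $e\otimes w_j+O(\sqrt{\xi u_j})$. We start GMRES with $r_0=z_0$.

By (2.7), $w_j=p_j(T)w_0$ with $\deg p_j\le j$ and $p_j(1)=1$. Hence $z_j=p_j(P(A))r_0$, and $\|r_{dj}\|\le\|z_j\|$.

Conversely, let $\deg p\le dj$ and $p(0)=1$. Expand

$$p(z)g(z)=\sum_{i<d}\pi_i(P(z))\,z^i,$$

a representation of the kind used in multicentric calculus [16]. Then $\deg\pi_0\le j$ and $\pi_0(1)=1$, and the vector $p(Z(\zeta))g$ has the entries $\pi_i(\zeta)$. Therefore (2.7) gives

$$
(p(A)r_0,y_j)=(\pi_0(T)w_0,w_j)=u_j .
$$

So $\|r_{dj}\|\ge u_j/\|y_j\|$. Altogether, $\|r_{dj}\|^2=(1+O(\sqrt\xi))\,u_j$ for $j<n$.

Now let $k\le m$, $j=\lfloor k/d\rfloor$, and $u=\|r_k\|^2/\|r_0\|^2$. The residual norms are monotone and $\Delta_j\le\xi u_j$, so we can fix $\xi$ such that $(1-\eta)u\le u_j\le(1+\eta)u$. Moreover,

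$$
\Phi(u_j)\le j\theta\le\Phi(u_j)+\frac\theta\xi\log\frac1{u_j},\qquad(1-\eta)\omega\le\frac d\theta\le\omega .
$$

Consequently,

$$
(1-\eta)\,\omega\,\Phi((1+\eta)u)\le k<\omega\,\Phi((1-\eta)u)+\frac d\xi\log\frac1{(1-\eta)u}+d.\tag{2.11}
$$

Finally, replace $A$ by its compression to $\operatorname{span}\{r_0,\dots,A^mr_0\}$. The new matrix has order at most $m+1$, so it belongs to $\mathcal A(1)$ by interlacing. It has the same residuals $r_0,\dots,r_m$, and $r_{m+1}=0$. The lemma follows from the right inequality of (2.11) with $k=k(\varepsilon)-1$ and, if $k(\varepsilon)\le m$, from the left inequality with $k=k(\varepsilon)$. ∎

It remains to decide when $q$ can be finite.

**LEMMA 2.6.** *If $\sum h_j/j^2=\infty$, then $q=\infty$ almost everywhere for every flag. For any sequence $(h_j)$ and any $\varepsilon\in(0,1)$, there is a flag such that, for all $m$,*

$$
\Big(\int_{\varepsilon^2}^1\frac{du}{q_m(u)}\Big)^{-1}\le\frac{h_1}{1-\varepsilon^2}+\sum_{j\ge1}\frac{\min(h_{j+1},h_{m+1})}{\pi^2(j-\frac12)^2}.\tag{2.12}
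$$

*Proof.* Suppose that $q$ is bounded on a set $S$ of measure $\sigma>0$. Let $u(s)$ be the increasing map that carries Lebesgue measure on $(0,\sigma)$ to Lebesgue measure on $S$. Fix $i$, put $n=2i+2$, and let $0<s<\sigma/n$.

The $n-1$ consecutive differences of the functions $\chi_{u(s+l\sigma/n)}$, $0\le l<n$, are orthogonal and have squared norms at least $\sigma/n$. By Bessel's inequality, their squared distances from $V_i$ sum to at least $(n-1-i)\sigma/n=\sigma/2$. The squared distances of the functions themselves therefore sum to at least $\sigma/8$. Integrating over $s$, we get

$$\int_S\operatorname{dist}(\chi_u,V_i)^2\,du\ge\frac{\sigma^2}{16(i+1)}.$$

The first assertion follows, because

$$
\infty>\int_Sq\ge\frac{\sigma^2}{16}\sum_{i\ge0}\frac{h_{i+1}-h_i}{i+1}=\frac{\sigma^2}{16}\sum_{j\ge1}\frac{h_j}{j(j+1)}.
$$

For the second assertion, put $l=1-\varepsilon^2$ and take the orthonormal basis

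$$\phi_j(u)=\sqrt{2/l}\,\cos\big(\pi(j-\tfrac12)(u-\varepsilon^2)/l\big),\qquad j\ge1,$$

of $L^2(\varepsilon^2,1)$. For $i\ge1$ let $V_i=\operatorname{span}\{\chi_{\varepsilon^2},\phi_1,\dots,\phi_{i-1}\}$. The mean of $\operatorname{dist}(\chi_u,V_i)^2$ over $[\varepsilon^2,1]$ equals $l\sum_{j\ge i}\pi^{-2}(j-\frac12)^{-2}$. So the mean of $q_m$ is at most $l$ times the right side of (2.12), and Jensen's inequality gives (2.12). ∎

*Proof of Theorem* 2.1. Consider systems with $A_\nu\in\mathcal A(M_\nu)$ and $M_\nu\to\infty$. For each $\nu$ choose an orthonormal sequence $(\phi_j^\nu)$ such that the $i$th space of the flag of the system lies in the span of $\phi_1^\nu,\dots,\phi_i^\nu$. Along a subsequence, every $\phi_j^\nu$ converges weakly to some $\phi_j$. Put $V_i=\operatorname{span}\{\phi_1,\dots,\phi_i\}$.

The projection $\sum_{j\le i}(\chi_u,\phi_j^\nu)\phi_j^\nu$ converges weakly to an element of $V_i$. Therefore $q_m(u)\le\liminf_\nu q_m^\nu(u)$, where $q_m^\nu$ belongs to the $\nu$th system. Apply Lemma 2.2 and Fatou's lemma with the majorant $1/(2h_1u)$, and then let $\eta\to0$ and $m\to\infty$. With $k_\nu(1)=0$, we obtain

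$$
\limsup_{\nu\to\infty}\frac{k_\nu(\varepsilon)-k_\nu(\varepsilon')}{\omega M_\nu}\le\int_{\varepsilon^2}^{\varepsilon'^2}\frac{du}{2q(u)},\qquad0<\varepsilon<\varepsilon'\le1.\tag{2.13}
$$

By Helly's theorem, the monotone functions $k_\nu/(\omega M_\nu)$ converge pointwise along a further subsequence. By (2.13), the limit has the form (2.1). This proves necessity and compactness in (a), and also $\limsup k^*(M,\varepsilon)/M\le\omega\tau(\varepsilon)$.

If $\sum h_j/j^2=\infty$, Lemma 2.6 shows that $\tau=0$ and that (2.1) permits only $\kappa=0$. This curve is produced by the $1\times1$ matrix $(h_1)$.

Now let the series converge. Then $\tau(\varepsilon)>0$ by (2.12) with $m\to\infty$. Also, $h_j/j\le\sum_{i\ge j}h_i/i^2\to0$. Hence, for fixed $\eta$ and all large $M$, Lemma 2.5 applies with $m=\lceil M/\eta\rceil$ to any $f$ as in (2.1). Letting $\eta$ tend to $0$ slowly enough as $M\to\infty$, we obtain systems with $k(\varepsilon)/(\omega M)\to\Phi(\varepsilon^2)$ for every $\varepsilon$. This proves sufficiency in (a). The choice $f=1/(2q)$ completes the proof of (b). ∎

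The shape of the half-disk affects the result only through the number $\omega$.

**COROLLARY 2.7.** *Let $K$ be a compact convex subset of the closed right half-plane that is symmetric about the real axis and contains a half-disk centered at $0$. Let $\psi$ be its exterior map, normalized as above. Then Theorem* 2.1 *remains true if the condition $\|A\|\le M$ is replaced by $W(A)\subset MK$, and $\omega$ by $|\psi'(1)|$.*

*Proof.* After scaling we may assume $K\subset\{|z|\le\frac12\}$, so that $W(A)\subset K$ implies $\|A\|\le1$. The facts on $\psi$ and $F_j$ used in Lemmas 2.2 and 2.3 hold for such $K$. In Lemma 2.5 we have $W(\Lambda(\zeta))\subset K$ for $|\zeta|=1$. Passing to a unitary dilation of $T$ [17] shows that $W(\Lambda(T))\subset K$. The rest is unchanged. ∎

## 3. A sharp threshold.

The Dirichlet eigenvalues of a bounded domain in $\mathbb R^D$ grow like $j^{2/D}$. By Theorem 2.1, nonzero limit curves exist for this sequence exactly when $D\ge3$. Since Lemmas 2.2 and 2.5 are uniform in $m$, they also settle the borderline case $D=2$.

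**THEOREM 3.1.** *Suppose that $h_j/j\to c\in(0,\infty)$. Let $\varepsilon=\varepsilon(M)\in(0,1)$ stay bounded away from $1$ and satisfy $\log(1/\varepsilon)=M^{o(1)}$. Then*

$$
k^*(M,\varepsilon)=\Big(\frac{3\sqrt3\,\pi^2}{8c}+o(1)\Big)\frac{M}{\log M},\qquad M\to\infty .
$$

For a bounded planar domain, Weyl's law gives $c=4\pi/|\Omega|$, so the constant is $3\sqrt3\,\pi|\Omega|/32$. The leading term does not depend on the tolerance. For large $M$, some system of the class retains more than $99\%$ of its initial residual norm after $99\%$ of this number of steps. After $101\%$, every system has relative residual at most $M^{-100}$. For that accuracy, (1.1) guarantees only $O(M\log M)$ steps.

The upper bound applies to all the Galerkin matrices of section 1 for a planar domain. The lower bound concerns the class $\mathcal A(M)$, and we do not claim that discretized differential operators attain it.

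*Proof.* Put $m=\lfloor M/\sqrt{\log M}\rfloor$, so that $h_{m+1}/M\to0$. For any fixed tolerance, the right side of (2.12) is $(c/\pi^2+o(1))\log M$. Choose $\varepsilon_0<1$ with $\varepsilon\le\varepsilon_0$, and $\eta$ with $(1+\eta)\varepsilon_0^2<1$. Apply Lemma 2.5 to $f=1/(2q_m)$, using the flag that Lemma 2.6 provides for the tolerance $\sqrt{1+\eta}\,\varepsilon_0$. This gives

$$k^*(M,\varepsilon)\ge(1-\eta-o(1))\,\frac{\omega\pi^2M}{2c\log M},$$

which is the lower bound, as $\eta$ is arbitrarily small.

For the upper bound, take any flag and put

$$
L=\log\frac1\varepsilon,\qquad\ell=\int_{\varepsilon^2}^1\frac{du}{q_m(u)} .
$$

Let $\varrho=1/(\ell q_m)$ on $[\varepsilon^2,1]$ and $\varrho=0$ elsewhere, so that $\int\varrho=1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the positive trace class operator

$$G=\int_0^1(\,\cdot\,,\chi_u)\,\chi_u\,\varrho(u)^2\,du .$$

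Ky Fan's principle gives $\operatorname{tr}((I-\Pi_i)G)\ge\sum_{j>i}\mu_j$. Therefore

$$
\frac1\ell=\int_0^1q_m\varrho^2\,du=\operatorname{tr}(\mathcal H_mG)\ge\sum_j\min(h_j,h_{m+1})\,\mu_j.\tag{3.1}
$$

The $\mu_j$ are also the eigenvalues of the kernel $\min(u,v)$ in $L^2(\varrho^2du)$. For $\sigma>0$, let $y$ solve

$$y''=\sigma^2\varrho^2y,\qquad y(0)=0,\quad y'(0)=1.$$

For $u_1<\dots<u_n$ we have $\det[\min(u_i,u_j)]=u_1(u_2-u_1)\cdots(u_n-u_{n-1})$. Hence the Fredholm series for $\prod_j(1+\sigma^2\mu_j)$ coincides with the Picard series for $y'(1)$. This is the classical determinant formula for a string.

Now $(yy')'=y'^2+\sigma^2\varrho^2y^2\ge2\sigma\varrho\,yy'$, and $yy'=\varepsilon^2$ at $u=\varepsilon^2$. Since $y$ is convex, $y'(1)^2\ge y(1)y'(1)\ge\varepsilon^2e^{2\sigma}$. Thus

$$
\sum_j\log(1+\sigma^2\mu_j)\ge\sigma-L .
$$

The $j$th term is concave in $\mu_j$, and we bound it by its tangent at $\mu_j=(\pi j)^{-2}$. Using

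$$
\sum_j\log\Big(1+\frac{\sigma^2}{\pi^2j^2}\Big)=\log\frac{\sinh\sigma}\sigma\le\sigma,\qquad
\sum_j\frac{\sigma^2}{\sigma^2+\pi^2j^2}=\frac{\sigma\coth\sigma-1}2\ge\frac{\sigma-1}2,
$$

we arrive at

$$
\sum_j\frac{\sigma^2\pi^2j^2}{\sigma^2+\pi^2j^2}\,\mu_j\ge\frac{\sigma-1}2-L.\tag{3.2}
$$

Put $\sigma_0=L+\log M=M^{o(1)}$, and integrate (3.2) against $d\sigma/\sigma^2$ over $[\sigma_0,m]$. The right side contributes at least $\frac12\log(m/\sigma_0)-1=(\frac12-o(1))\log M$. The coefficient of $\mu_j$ on the left is at most

$$
\min\Big\{\frac{\pi^2j}2,\ m,\ \frac{\pi^2j^2}{\sigma_0}\Big\}\le(1+o(1))\frac{\pi^2}{2c}\min(h_j,h_{m+1}).
$$

This holds uniformly in $j$, because $h_j/j\to c$ and $\sigma_0\to\infty$. With (3.1) we conclude that $\ell\le(1+o(1))\pi^2/(c\log M)$, uniformly over all flags. Lemma 2.2 with $S=(\varepsilon^2,1]$ now gives

$$k^*(M,\varepsilon)\le d+(1+\eta+o(1))\,\frac{\omega\pi^2M}{2c\log M}$$

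for every fixed $\eta>0$, which completes the proof. ∎
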